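# On the Limits of Convergence of Marginal-Preserving Estimation of Distribution Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The factorized distribution algorithm (FDA) converges globally under proportional selection when the additive structure of the objective function is acyclic. We prove a converse. We consider infinite populations on finite search spaces, and variation rules that depend only on the parents' marginals over the structure and reproduce them exactly. We show that: 1) on every cyclic structure with large enough alphabets, every semialgebraic rule, including maximum entropy, reaches at most 1/2 + ε of the optimum for some positive additive function and an open set of initial distributions; 2) if the marginals leave K degrees of freedom, the best worst-case guarantee of semialgebraic rules in terms of K is exactly 1/(K+1) of the optimum; and 3) without a regularity assumption on the rule, global convergence is possible on every structure.**

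***Index Terms*—Convergence, estimation of distribution algorithms (EDAs), maximum entropy, running intersection property.**

## I. Introduction

An estimation of distribution algorithm (EDA) selects parents, records some of their statistics, and builds the next population from those statistics. For an additively decomposable function (ADF) $f(x)=\sum_i f_i(x_{d_i})$, the natural statistics are the marginals of the subvectors $x_{d_i}$. They determine the mean fitness, so a variation step that reproduces them keeps all the progress in mean fitness made by selection.

The factorized distribution algorithm (FDA) [2] reproduces these marginals by a product formula when the sets $d_i$ have the running intersection property, i.e., when the structure is acyclic. Zhang and Mühlenbein [1] proved that its infinite population model converges globally under proportional selection, and under a time-dependent generalization, from every positive continuous initial density. They handle a cyclic structure, such as a cycle of four variables, by first merging subfunctions. This enlarges the marginals that must be estimated.

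Further positive results concern tournament selection [3], truncation selection for a class of ADFs [4], and factorizations obtained by linkage discovery [5]. On cyclic structures, the maximum entropy principle is the standard replacement for the product formula [6], [7]. The negative results known to us treat particular algorithms, mostly univariate models that omit interactions of $f$ or suffer from sampling noise [3], [8], [9]. Acyclicity is also known to characterize when locally consistent marginals have a joint distribution [10]–[12]. That obstruction does not arise in an EDA, whose marginals come from an actual population.

These results leave open whether acyclicity is needed for convergence or only for efficient sampling. We show that it is needed for convergence. On any cyclic structure with large enough alphabets, every semialgebraic rule that rebuilds the population from its current marginals, and preserves them, fails on some ADF from some positive initial distributions. No limit is placed on the rule's computing time. The reason is that such a rule cannot distinguish a short period of strong selection from a long period of weak selection, and on a cyclic structure these two histories can point to different optima.

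Section II defines the model. Section III gives a three-bit example for maximum entropy. Section IV proves the general result. Section V determines what can still be guaranteed, and Section VI concludes.

## II. Models of Marginal-Preserving EDAs

### A. Structures and Selection

Let $D$ be a product of $n$ finite alphabets, each with at least two letters. A *structure* is a family $d_1,\ldots,d_m$ of nonempty sets covering $\{1,\ldots,n\}$. Let $\mathcal A$ be the linear space of functions $\sum_i f_i(x_{d_i})$ on $D$. We write $\langle p,g\rangle=\sum_x p(x)g(x)$ and $\|g\|=\max_x|g(x)|$.

The objective is a positive $f\in\mathcal A$ with maximum $G^*$. The population at time $t$ is a distribution $p(x,t)$ with mean fitness $E(t)$. Proportional selection produces

$$p^s(x,t)=\frac{f(x)p(x,t)}{E(t)}. \tag{1}$$

The *generalized proportional selection* (GPS) of [1] weights $x$ by $\sum_iF_i(x_{d_i},t)+w(t)$ instead of $f(x)$. Here each $F_i$ is positive, nondecreasing in $t$, and tends to $f_i$, while $w(t)$ is nonnegative and bounded. Unless GPS is mentioned, selection is by (1).

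### B. Variation Rules

Write $p\sim p'$ if two distributions have the same marginal on every $d_i$. Equivalently, $\langle p,g\rangle=\langle p',g\rangle$ for all $g\in\mathcal A$. Let $\Delta$ be the set of distributions equivalent to a positive one. For $p\in\Delta$, the class $[p]=\{p':p'\sim p\}$ is a polytope of dimension

$$K=|D|-\dim\mathcal A .$$

We call $K$ the *defect*.

*Definition 1:* A *rule* is a map $R:\Delta\to\Delta$ such that $R(p)\sim p$ and $R(p)$ depends only on $[p]$. Its EDA is $p(\cdot,t+1)=R(p^s(\cdot,t))$. The rule *converges globally* if $E(t)\to G^*$ for every positive $f\in\mathcal A$ and every positive $p(\cdot,0)$.

The iteration stays in $\Delta$. Indeed, with $\kappa=\min f/\max f$ we have $p^s\ge\kappa p$, so

$$p\sim p'\quad\Longrightarrow\quad p^s\sim\kappa p'+(p^s-\kappa p)\ge\kappa p'. \tag{2}$$

Since a rule preserves the mean of $f$, Fisher's identity holds:

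$$E(t+1)-E(t)=\frac{\operatorname{Var}_{p(\cdot,t)}f}{E(t)}. \tag{3}$$

Thus $E(t)$ is nondecreasing and has a limit.

A rule is *semialgebraic* if its graph is described by a finite formula made of polynomial equations and inequalities with real coefficients. By the Tarski–Seidenberg theorem [14], quantifiers over real variables may be allowed. It is *exp-definable* if the formula may also use $\exp$ and $\log$.

The maximum entropy rule is semialgebraic. Its output is the unique positive $p'\in[p]$ with $\log p'\in\mathcal A$, and the last condition is a finite system of binomial equations because $\mathcal A^\perp$ has an integer basis. Other semialgebraic rules are minimum relative entropy to a fixed positive prior, least squares, and maximization of $\prod_xp'(x)$.

### C. Acyclic Structures

A structure is *acyclic* if it can be ordered so that, for each $i<m$, the set $a_i=d_i\cap\bigcup_{j>i}d_j$ lies in some $d_{\pi(i)}$ with $\pi(i)>i$. Otherwise it is *cyclic*. The canonical forms of [1] are acyclic. With $a_m=\emptyset$, the FDA formula $R(p)(x)=\prod_ip(x_{d_i}\mid x_{a_i})$ is then a semialgebraic rule.

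The following is the finite counterpart of [1, Th. 6]. It is not new, and we include the argument for completeness.

*Theorem 2:* On an acyclic structure, the FDA rule converges globally.

*Proof:* For $t\ge1$, the population is positive and Markov on the tree with parent map $\pi$. Let $g_i$ be the sum of the subfunctions in the subtree rooted at $i$. We show by induction on $i$ that the conditional mean of $g_i$ given $x_{a_i}$ tends to its conditional maximum.

By the claim for the children of $i$, the conditional mean of $g_i$ given $x_{d_i}$ tends to its conditional maximum $g_i^*(x_{d_i})$. The conditional mean of $f-g_i$ given $x_{d_i}$ depends only on $x_{a_i}$ and $t$. One generation multiplies the probability of $x_{d_i}$ by the conditional mean of $f$ divided by $E(t)$.

Consider two values of $x_{d_i}$ that agree on $a_i$ and whose $g_i^*$ values differ by $c>0$. The probability ratio of the worse to the better is eventually multiplied by at most $1-c/(2G^*)$ in each generation. This proves the claim, and $i=m$ gives the theorem. ■

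## III. The EDA With the Maximum Entropy Rule

Take three bits with the structure $\{1,2\},\{1,3\},\{2,3\}$, and let

$$f(x)=2+98(x_1+x_2+x_3)-197x_1x_2+302x_1x_3+302x_2x_3 .$$

| $x$ | 110 | 000 | 100, 010, 001 | 101, 011 | 111 |
|---|---|---|---|---|---|
| $f(x)$ | 1 | 2 | 100 | 500 | 703 |

The only local maximum under bit flips is 111.

*Theorem 3:* Let the bits initially be independent, each with odds $10^{-4}$ of being 1. Under the maximum entropy rule, $p(111,t)\le10^{-4}(0.6)^t$ and $E(t)\le500$ for all $t$.

*Proof:* Equivalent distributions differ by removing a common amount $\xi$ from each odd-weight string and adding it to each even-weight string. Entropy is maximal when the product of the odd probabilities equals that of the even ones, i.e.,

$$\theta:=\frac{p(111)}{p(110)}=\frac{p(000)\,p(101)\,p(011)}{p(100)\,p(010)\,p(001)}. \tag{4}$$

Suppose that (4) holds, that $\theta\le10^{-4}$, and that the six probabilities on the right are all at least $p(110)$. This is true initially.

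Omit normalization, which changes none of these conditions. After multiplication by $f$, the odd product is 1406 times the even product. Hence the rule uses

$$0<\xi<703\,p(111)<0.1\,p(110).$$

The new mass of 110 is below $1.1\,p(110)$, and the six masses on the right of (4) become at least $2p(110)$. By (4), $\theta$ is multiplied by at most $2.1\cdot500.1^2/99.9^3<0.6$. So the conditions persist and the bound on $p(111,t)$ follows. Therefore $\lim E(t)\le500$, and (3) completes the proof. ■

The same failure occurs from a uniform start. Give each variable $10^4+1$ letters and read all but one as 0. By symmetry and uniqueness, the population stays uniform within each of the eight classes. Its entropy differs from that of the class distribution by a quantity fixed by the marginals, so the class probabilities evolve as above.

## IV. Nonconvergence on Cyclic Structures

A different rule might avoid the trap of Theorem 3. We now construct, for each semialgebraic rule, a trap adapted to it.

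### A. A General Construction of Traps

*Definition 4:* A basis $h_0=1,h_1,\ldots,h_N$ of $\mathcal A$ is *triangular* if its members are nonnegative and every *level*

$$L_l=\{x:h_l(x)>0,\ h_j(x)=0\text{ for all }j>l\}$$

is nonempty. A *profile* $\beta=(\beta_0,\ldots,\beta_N)$ consists of a distribution $\beta_l$ on each $L_l$.

The levels partition $D$. The matrix $(\langle\beta_l,h_j\rangle)$ is triangular with positive diagonal. Thus, for each $r\in\mathbb R^{N+1}$, there is a unique $T_\beta r\in\mathcal A$ with

$$\langle\beta_l,T_\beta r\rangle=r_l,\qquad 0\le l\le N.$$

The profiles form a compact set, so the linear maps $T_\beta$ are uniformly bounded.

We describe a class $[p]$ by its coordinates $s_l=\langle p,h_l\rangle$, where $s_0=1$. For small $\eta>0$, every vector in

$$\Sigma=\{s:0<s_l<\eta s_{l-1},\ 1\le l\le N\}$$

comes from a positive distribution. To see this, let $\beta_l$ be uniform on $L_l$ and solve $s_l=\sum_{j\ge l}c_j\langle\beta_j,h_l\rangle$. With $s_{N+1}=0$, this gives $c_l=s_l/\langle\beta_l,h_l\rangle+O(s_{l+1})>0$. Then $\sum_lc_l\beta_l$ is the required distribution.

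Fix a rule. Let $p_s$ be its output on the class $s\in\Sigma$, and define the distributions

$$\mu_l(s)=h_l\,p_s/s_l .$$

The distribution $\mu_l(s)$ vanishes on the levels before $L_l$. Its mass on a later level $L_j$ is $O(s_j/s_l)$, because $p_s(x)\le s_j/h_j(x)$ there. One generation takes $p_s$ to the class $s'$ with

$$s_l'=s_l\,\frac{\langle\mu_l(s),f\rangle}{\langle\mu_0(s),f\rangle}. \tag{5}$$

Call $v$ *generic* if $0=v_0<v_1<\cdots<v_N$ and $v_1,\ldots,v_N$ are linearly independent over $\mathbb Q$. Every nondecreasing vector with first entry 0 is a limit of generic vectors. Powers and exponentials of vectors are taken entrywise.

The next proof uses the dominant monomial argument familiar from logarithmic limit sets [17].

*Lemma 5:* Fix a triangular basis, a generic $v$, and a semialgebraic rule. There is a profile $\beta$ with the following property. For every $\lambda>0$ such that $f=T_\beta e^{-\lambda v}$ is positive, $E(t)\to1$ on a nonempty open set of positive initial distributions.

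*Proof:* Let $B$ be a small open cube centered at $(v_1,\ldots,v_N)$, and put

$$\Omega(\tau)=\{e^{-uz}:u>\tau,\ z\in B\}.$$

These sets are open, connected, and nested. If $B$ is small, all ratios $s_l/s_{l-1}$ tend to zero uniformly on $\Omega(\tau)$ as $\tau\to\infty$. In particular, $\Omega(\tau)\subset\Sigma$ for large $\tau$.

Let $g:\Sigma\to[0,1]$ be one entry of one $\mu_l$. It is semialgebraic. The graph and the discontinuity set of a semialgebraic function each lie in an algebraic hypersurface [14, Ch. 2]. Hence there are nonzero polynomials $Q$ and $\tilde Q$ such that $Q(s,g(s))=0$, and $g$ is continuous wherever $\tilde Q(s)\ne0$.

Write $Q(s,y)=\sum_\alpha s^\alpha Q_\alpha(y)$ with all $Q_\alpha\neq0$. The numbers $\alpha\cdot v$ are distinct. Let $\alpha^*$ give the smallest. After shrinking $B$, there is $c>0$ with $(\alpha-\alpha^*)\cdot z\ge c$ for all $z\in B$ and all other $\alpha$. Dividing by $s^{\alpha^*}$ gives

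$$|Q_{\alpha^*}(g(s))|=O(e^{-c\tau})\quad\text{on }\Omega(\tau).$$

In the same way, one monomial dominates $\tilde Q$, so $g$ is continuous on $\Omega(\tau)$ for large $\tau$. The sets $g(\Omega(\tau))$ are therefore nested intervals on which the nonzero polynomial $Q_{\alpha^*}$ tends uniformly to zero. Their closures must shrink to a single point.

There are finitely many entries $g$, so one cube $B$ serves for all. Thus $\mu_l(s)$ tends uniformly to a distribution $\beta_l$, which is supported on $L_l$. This profile does not depend on $\lambda$.

Now let $f=T_\beta e^{-\lambda v}$ be positive. Write (5) as $s_l'=s_le^{-\lambda z_l'}$. Since $\langle\mu_l(s),f\rangle\to e^{-\lambda v_l}$, there is $\tau_0$ such that $z'\in B$ for all $s\in\Omega(\tau_0)$. By convexity,

$$uz+\lambda z'\in(u+\lambda)B .$$

So one generation maps $\Omega(\tau)$ into $\Omega(\tau+\lambda)$ for every $\tau\ge\tau_0$. Along such a trajectory, $E(t)=\langle\mu_0,f\rangle\to1$.

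It suffices that the coordinates of $p^s(\cdot,0)$ lie in $\Omega(\tau_0)$. Selection is a homeomorphism of the set of positive distributions, so this holds on a nonempty open set of initial distributions. ■

With GPS we can treat a larger class of rules. We use the fact that every exp-definable real function of one variable is eventually monotone [15], [16, Ch. 3].

*Lemma 6:* Fix a triangular basis, a generic $v$, and an exp-definable rule. There is a profile $\beta$ with the following property. If $\lambda>0$ and $f=T_\beta e^{-\lambda v}$ is a sum of positive subfunctions $f_i$, then $E(t)\to1$ for some GPS for $f$ and some positive initial distribution.

*Proof:* Put $s(u)=e^{-uv}$. The entries of $\mu_l(s(u))$ are bounded and eventually monotone, so these distributions converge to a profile $\beta$. For large $u$, there is consequently a unique $g_u\in\mathcal A$ with

$$\langle\mu_l(s(u)),g_u\rangle=e^{-\lambda v_l}\quad\text{for all }l.$$

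The coefficients of $g_u-f$ in the basis tend to zero. They are exp-definable, and hence eventually monotone.

Fix a decomposition of each basis function into subfunctions. This yields $g_{\tau+\lambda t}=\sum_i\tilde F_i(\cdot,t)$ with $\tilde F_i(\cdot,t)\to f_i$. By monotonicity of the coefficients,

$$\omega(t)=\sum_{j\ge t}\max_i\|\tilde F_i(\cdot,j+1)-\tilde F_i(\cdot,j)\|$$

is finite, and $\omega(0)\to0$ as $\tau\to\infty$.

Set $F_i=\tilde F_i-\omega(t)$ and $w(t)=m\omega(t)$. Each $F_i$ is nondecreasing in $t$, tends to $f_i$, and is at least $f_i-2\omega(0)$. For large $\tau$ this is a GPS, and its weight at time $t$ is $g_{\tau+\lambda t}$.

Choose a positive initial distribution whose selected distribution has coordinates $s(\tau+\lambda)$. By (5), the population at time $t\ge1$ is $p_{s(\tau+\lambda t)}$. It tends to $\beta_0$, so $E(t)\to1$. ■

### B. Traps on Every Cyclic Structure

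It remains to choose $v$ so that, whatever the profile, some $\lambda$ gives a function whose maximum exceeds 1.

By [11, Th. 3.4] and [13, Characterization 4], every cyclic structure has a set $W$ of $k\ge3$ variables for which the maximal sets among the $d_i\cap W$ are one of the following.

- **Case A:** All subsets of $W$ of size $k-1$.
- **Case B:** The edges of a cycle on $W$, with $k\ge4$.

This reduction is also used in [12]. The long alternating relation behind (6) below is familiar from three-way contingency tables [18].

*Lemma 7:* Fix a cyclic structure and $0<\varepsilon<\delta<1$. For all sufficiently large $q$, there are a triangular basis on $D=\{0,\ldots,q-1\}^n$ and a generic $v$ with the following property. For every profile $\beta$, some $\lambda\in[1/2,2]$ makes $f=T_\beta e^{-\lambda v}$ satisfy

$$\|f-1\|\le\delta,\qquad\max f\ge1+\delta-\varepsilon .$$

*Proof:* Label $W=\{1,\ldots,k\}$, in cyclic order in Case B. Let $Z$ consist of the points with $x_3,\ldots,x_k\in\{0,1\}$ and $x_j=0$ for $j>k$. Write these points as $(a,b,y)$, where $y=(x_3,\ldots,x_k)$.

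In Case A, let $Y=\{0,1\}^{k-2}$ and $\chi(y)=(-1)^{|y|}$. In Case B, let $Y=\{\mathbf0,\mathbf1\}$, $\chi(\mathbf0)=1$, and $\chi(\mathbf1)=-1$. Put

$$\Gamma=\{(a,b):a-b\in\{0,1\}\},\qquad S=\Gamma\times Y\subset Z .$$

The pairs in $\Gamma$ form a spanning path of the complete bipartite graph on the values of $a$ and $b$.

For $g\in\mathcal A$, define $\partial g(a,b)=\sum_{y\in Y}\chi(y)g(a,b,y)$. Every subfunction involving both $a$ and $b$ cancels in this sum. Hence

$$\partial g(a,b)=\varphi(a)+\psi(b) \tag{6}$$

for some $\varphi$ and $\psi$. In particular, $\partial g$ is determined by its values on $\Gamma$.

**Step 1) Functions on $S$.** For $y^\circ\in Y$, the function $(\varphi(a)+\psi(b))1[y=y^\circ]$ on $S$ has the following extension in $\mathcal A$:

$$\begin{aligned}&(\varphi(x_1)+\psi(x_2))\,1[(x_3,\ldots,x_k)=y^\circ]&&\text{in Case A},\\&\varphi(x_1)1[x_k=y_k^\circ]+\psi(x_2)1[x_3=y_3^\circ]&&\text{in Case B}.\end{aligned}$$

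Since $\Gamma$ is a tree, every function on $\Gamma$ has the form $\varphi(a)+\psi(b)$. Thus every function on $S$ extends to a member of $\mathcal A$.

Let $V$ be the displayed extension for $y^\circ=\mathbf0$, $\varphi(a)=a\bmod2$, and $\psi(b)=b\bmod2$. It takes values in $\{0,1,2\}$. On $S$ we have

$$1[V=1]=(a-b)\,1[y=\mathbf0]. \tag{7}$$

**Step 2) Functions vanishing on $S$.** List the following indicators, each with a witness point. All of them belong to $\mathcal A$ and vanish on $S$.

1. The indicators $1[x_1=a,\ x_2=b,\ x_j=1\text{ for }j\in J]$ with $(a,b)\notin\Gamma$. Here $J$ is any proper subset of $\{3,\ldots,k\}$ in Case A, and $J=\emptyset$ in Case B. The witness is $(a,b,y)$, where $y$ has ones exactly on $J$.
2. In Case B only, the indicators $1[x_j=c,\ x_{j+1}=1-c]$ for $3\le j<k$ and $c\in\{0,1\}$. The witness is $(0,0,y)$, where $y$ equals $c$ up to position $j$ and $1-c$ afterwards.
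3. The indicators $1[x_J=z_J]$, for each $z\notin Z$ whose support $J=\{j:z_j\ne0\}$ lies in some $d_i$. The witness is $z$.

Group types 1 and 3 into blocks according to $J$, and type 2 according to $j$. Order the blocks by type, and within types 1 and 3 by increasing $|J|$. Then:

- each indicator is 1 at its witness, where all later indicators are 0;
- the indicators in one block have disjoint supports;
- the number of blocks is bounded in terms of $n$ alone;
- the common zero set of all the indicators is $S$.

We claim that the indicators span $\{g\in\mathcal A:g|_S=0\}$. By the first property, it suffices to show that a $g\in\mathcal A$ vanishing on $S$ and at all witnesses is zero.

By (6), $\partial g=0$ everywhere. For $(a,b)\notin\Gamma$, the type 1 witnesses cover every $y\in Y$ except $\mathbf1$. Hence $g(a,b,y)=0$ for all $a,b$ and all $y\in Y$. In Case A, this says that $g|_Z=0$.

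In Case B, write

$$g|_Z=g_0(a,b)+\varphi(a)x_k+\psi(b)x_3+\sum_{j=3}^{k-1}g_j(x_j,x_{j+1}).$$

Taking $y=\mathbf0$ and then $y=\mathbf1$ shows that $g_0$, $\varphi$, and $\psi$ are constant. Each $g_j$ is a combination of $1$, $x_j$, and two type 2 indicators, and $x_{j+1}-x_j$ is the difference of those indicators. So $g|_Z$ is a combination of $1$, $x_3$, and the type 2 indicators. Evaluating at the two constant strings and at the type 2 witnesses gives $g|_Z=0$.

Finally, $\mathcal A$ is spanned by the functions $1[x_J=z_J]$, where $z$ ranges over all points whose support $J$ lies in some $d_i$. Each such $z$ is in $Z$ or is a type 3 witness, so $g(z)=0$. Induction on $|J|$ shows that all coefficients of $g$ vanish. This proves the claim.

**Step 3) The basis.** Enumerate $S=\{x^0,\ldots,x^{\sigma-1}\}$ by nondecreasing $V$, so that $V(x^0)=0$. Put $h_0=1$. For $1\le l<\sigma$, extend the indicator of $x^l$ from $S$ to a member of $\mathcal A$. Add a multiple of the sum of the listed indicators to make it nonnegative, and call the result $h_l$. Let $h_\sigma,\ldots,h_N$ be the listed indicators in order. By Step 2, this is a triangular basis, with $L_l=\{x^l\}$ for $l<\sigma$.

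There is a constant $C$, depending only on $n$, such that for every profile

$$\|g\|\le C\max_{l\ge\sigma}|\langle\beta_l,g\rangle|\qquad(g\in\mathcal A,\ g|_S=0). \tag{8}$$

To prove this, suppose that the maximum is at most 1, and expand $g$ in the indicators. Let $M_j$ be the norm of the sum of its terms in the first $j$ blocks, with $M_0=0$. If $h_l$ lies in block $j$, then on $L_l$ it equals 1, while the other members of that block and all later indicators vanish. Its coefficient therefore has absolute value at most $1+M_{j-1}$. Disjointness of supports gives $M_j\le2M_{j-1}+1$, and (8) follows.

**Step 4) The choice of $\lambda$.** Let $\gamma=\varepsilon/(16(C+1))$. Define a nonincreasing vector $\rho$, with $\rho_0=1$, by

$$\rho_l=1-\gamma V(x^l)\quad(l<\sigma),\qquad\rho_l=1-2\gamma\quad(l\ge\sigma).$$

For $\lambda\in[1/2,2]$, put

$$A_\lambda=1-\frac{1-(1-2\gamma)^\lambda}{2}\,V,\qquad P(\lambda)=(1-\gamma)^\lambda-\frac{1+(1-2\gamma)^\lambda}{2}.$$

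Then $A_\lambda\in\mathcal A$ takes values in $[(1-2\gamma)^\lambda,1]\subset[1-4\gamma,1]$, and

$$(1-\gamma V)^\lambda=A_\lambda+P(\lambda)\,1[V=1]. \tag{9}$$

We have $P(2)=-\gamma^2$. Also $P(1/2)\ge\gamma^2/8$, because the second derivative of the square root is at most $-1/4$ on $(0,1]$.

Given $\beta$, let $\Phi\in\mathcal A$ equal $1[V=1]$ on $S$ and satisfy $\langle\beta_l,\Phi\rangle=0$ for $l\ge\sigma$. By (7), $\partial\Phi(a,b)=a-b$ on $\Gamma$, and by (6) this holds everywhere. Taking $(a,b)=(q-1,0)$ gives

$$\|\Phi\|\ge(q-1)/2^n. \tag{10}$$

By (9), the function $T_\beta\rho^\lambda-A_\lambda-P(\lambda)\Phi$ vanishes on $S$. Its mean under each $\beta_l$ has absolute value at most $4\gamma$. Hence (8) yields

$$\|T_\beta\rho^\lambda-1-P(\lambda)\Phi\|\le4(C+1)\gamma=\varepsilon/4 .$$

Take $q\ge1+2^{n+3}/\gamma^2$. Since the maps $T_\beta$ are uniformly bounded, we can choose a generic $v$ so close to $-\log\rho$ that

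$$\|T_\beta e^{-\lambda v}-1-P(\lambda)\Phi\|\le\varepsilon/2 \tag{11}$$

for all $\beta$ and all $\lambda\in[1/2,2]$.

By (10), $P(\lambda)\|\Phi\|$ takes every value in $[-1,1]$. Both signs are available, so some $\lambda$ satisfies

$$\max_xP(\lambda)\Phi(x)=\|P(\lambda)\Phi\|=\delta-\varepsilon/2 .$$

The lemma now follows from (11). ■

We can now prove the main result.

*Theorem 8:* Fix a cyclic structure and $0<\varepsilon<\delta<1$. For all sufficiently large $q$, the following hold on $D=\{0,\ldots,q-1\}^n$.

a) For every semialgebraic rule, there is $f\in\mathcal A$ with $\|f-1\|\le\delta$ such that, under proportional selection,

$$\lim_{t\to\infty}E(t)=1,\qquad G^*\ge1+\delta-\varepsilon \tag{12}$$

on a nonempty open set of positive initial distributions.

b) Suppose that $\delta<3^{-n}/m$. Then the function in a) is a sum of positive subfunctions. Moreover, for every exp-definable rule, there are $f\in\mathcal A$ with $\|f-1\|\le\delta$, a GPS for $f$, and a positive initial distribution for which (12) holds.

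*Proof:* Take the basis and $v$ from Lemma 7. Lemma 5 supplies a profile, and Lemma 7 then supplies $\lambda$. The resulting $f$ is positive because $\delta<1$. This proves a).

For b), let $g=f-1$, and let $x^I$ denote $x$ with the coordinates outside $I$ set to zero. Then $g=\sum_Jg_J$, where

$$g_J(x)=\sum_{I\subset J}(-1)^{|J\setminus I|}g(x^I).$$

We have $g_J=0$ unless $J$ lies in some $d_i$, and $\sum_J\|g_J\|\le3^n\delta<1/m$. Assigning each nonzero $g_J$ to such a $d_i$ and adding $1/m$ to each subfunction gives positive subfunctions. Now argue as in a), with Lemma 6 in place of Lemma 5. ■

With $\delta$ near 1 and $\varepsilon$ small, the ratio $\lim E(t)/G^*$ comes arbitrarily close to $1/2$. With $\delta$ small, the failure occurs under arbitrarily weak selection, provided the alphabets are large enough. Theorems 2 and 8 give the following characterization.

*Corollary 9:* A structure admits a globally convergent semialgebraic rule for every choice of finite alphabets if and only if it is acyclic.

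### C. Discussions

*1) Continuous Search Spaces:* Theorem 8 a) transfers to continuous objectives on $[0,1]^n$ when populations and marginals are histograms with $q$ bins per variable, as in the experiment of [1]. The bin probabilities then evolve by (1), with $f$ replaced by its table of cell averages.

Every positive table in $\mathcal A$ arises from a positive continuous ADF. To see this, interpolate a table linearly in each coordinate across narrow strips at the bin boundaries. This preserves positivity and the additive structure. Its effect on cell averages is a linear map of $\mathcal A$ that tends to the identity as the strips shrink. For narrow strips, the desired table therefore has a positive preimage. The maximum of the interpolant is at least its largest cell average, so the gap in (12) remains. We make no claim for continuous objectives with exact marginal densities.

*2) Scope:* The initial distributions in Theorem 8 are positive, as required in [1], but far from uniform. Rules that consult fitness values or earlier generations are outside Definition 1. The selection scheme also matters. Under Boltzmann selection from a uniform start, $\log p$ stays in $\mathcal A$, so maximum entropy reproduces the parents exactly on any structure; compare [2], [6].

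## V. Guarantees for Arbitrary Structures

### A. The Exact Price of Omitted Statistics

When $K=0$, the offspring distribution equals the parent distribution. This is the setting of [1, Th. 1]. The next theorem shows how its guarantee under proportional selection degrades as statistics are omitted.

*Theorem 10:* Let $K\ge1$.

a) For every search space and structure of defect $K$, some semialgebraic rule achieves $\lim E(t)\ge G^*/(K+1)$ for all positive $f\in\mathcal A$ and all positive initial distributions.

b) For every $\varepsilon>0$, there are a search space and a structure of defect $K$ with the following property. For every semialgebraic rule, there is a positive $f\in\mathcal A$ such that

$$\lim_{t\to\infty}E(t)\le\Big(\frac1{K+1}+\varepsilon\Big)G^*$$

on a nonempty open set of positive initial distributions.

*Proof:* a) Let $R(p)=\bar p$ be the center of the unique ellipsoid of largest volume in $[p]$. This rule is semialgebraic by the Tarski–Seidenberg theorem. By John's theorem [19], dilating the ellipsoid by the factor $K$ about its center covers $[p]$. The ellipsoid is centrally symmetric, so $\bar p-(p'-\bar p)/K\in[p]$ for every $p'\in[p]$. Consequently,

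$$\bar p\ge p'/(K+1)\qquad\text{for all }p'\in[p]. \tag{13}$$

At an optimum $x^*$, we obtain

$$p(x^*,t+1)\ge\frac{G^*}{(K+1)E(t)}\,p(x^*,t).$$

Since probabilities are bounded, a) follows.

b) Let $D=\{0,1\}^{n-1}\times\{0,\ldots,K\}$, with points $(u,c)$, and use all sets of $n-1$ variables. The value of $n$ is chosen below. Here $\mathcal A^\perp$ is the tensor product of the zero-sum spaces of the variables. So the defect is $K$, and $g\in\mathcal A$ exactly when

$$\sum_u(-1)^{|u|}g(u,c)\quad\text{is independent of }c. \tag{14}$$

Fix $0<A<K+1$ and a large integer $M$. For $0\le j,c\le K$, put $z_j=1-(j+1)/M$ and

$$P_c(z)=\ell_c\,(1-z)\prod_{j\ne c}\big(M(1-z)-j-1\big).$$

Choose the integers $\ell_c$ so that $|P_c(z_c)-A|\le(K+1)!/M$. Note that $P_c(z_j)=0$ for $j\ne c$.

Each $P_c$ has integer coefficients and vanishes at 1. It is therefore a sum of powers of $z$ minus an equally long sum of powers of $z$. For large $n$, we can thus choose exponents $e(u,c)\in\{0,\ldots,K+1\}$, for $u\ne\mathbf0$, such that

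$$-\sum_{u\ne\mathbf0}(-1)^{|u|}z^{e(u,c)}=1+P_c(z). \tag{15}$$

Positions not needed for $P_c$ receive exponent 0, and together they contribute the term 1.

Enumerate the points with $u\ne\mathbf0$ as $x^0,\ldots,x^{N-1}$ by nondecreasing exponent. Put $h_0=1$ and $h_N=1[u=\mathbf0]$. For $1\le l<N$ and $x^l=(u,c)$, put

$$h_l=1_{\{(u,c)\}}-(-1)^{|u|}1_{\{(\mathbf0,c)\}}+h_N .$$

By (14) and a dimension count, this is a triangular basis. Its levels are the singletons $\{x^l\}$ and $L_N=\{\mathbf0\}\times\{0,\ldots,K\}$. Set $v_l^\circ=e(x^l)$ for $l<N$ and $v_N^\circ=K+1$.

For any profile $\beta$, some $j$ has $\theta:=\beta_N(\mathbf0,j)\le1/(K+1)$. Take $\lambda=-\log z_j$ and $g=T_\beta e^{-\lambda v^\circ}$. Then $g(u,c)=z_j^{e(u,c)}$ for $u\ne\mathbf0$. By (14), (15), and the prescribed mean on $L_N$,

$$g(\mathbf0,c)=z_j^{K+1}+P_j(z_j)\big(1[c=j]-\theta\big).$$

As $M\to\infty$, uniformly in $\beta$,

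$$\min g\ge1-\frac A{K+1}-o(1),\qquad\max g\ge1+\frac{AK}{K+1}-o(1).$$

Choose $A$ close to $K+1$, then $M$ large, and then a generic $v$ close to $v^\circ$. For every profile, the corresponding $T_\beta e^{-\lambda v}$ is then positive and has maximum at least $(1/(K+1)+\varepsilon)^{-1}$. Lemma 5 completes the proof. ■

For $K=1$, the variables are bits and the only omitted statistic is the parity of the whole string. The objective has no term of that order. Yet, as $n$ grows, this single omission lowers the best semialgebraic guarantee from $G^*$ to $G^*/2$.

### B. A Convergent Rule That Oscillates

Some regularity assumption is indispensable in Theorems 8 a) and 10 b). An unrestricted rule can use the smallest probability as a clock and favor each point in turn for ever longer periods.

*Theorem 11:* Every structure on a finite search space admits a globally convergent rule.

*Proof:* We may assume $K\ge1$. Number the points of $D$ from 0. For a class $[p]$, let $\bar p$ be the center used above, which is positive by (13). Put

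$$\eta=\min_x\bar p(x),\qquad\tau=-\log\eta,\qquad j=\big\lfloor\sqrt{\log(1+\tau)}\big\rfloor\bmod|D|.$$

Let $p^{(j)}\in[p]$ maximize the probability of point $j$, with lexicographic tie-breaking. Define

$$R(p)=(1-\eta)p^{(j)}+\eta\bar p .$$

Let $\eta_t$ and $\tau_t$ be the values used to build $p(\cdot,t)$. Then $p(x,t)\ge e^{-2\tau_t}$ for all $x$.

Suppose that $E(t)\to G<G^*$, and let $x^*$ be an optimum. By (2), the class at time $t$ contains a distribution that is at least $\kappa^tp(\cdot,0)$. Hence (13) gives $\tau_t\le C_1t$ for some constant $C_1$.

Let $r_t$ be the probability that $f\ne G$ at time $t$. For large $t$, the variance in (3) is at least a positive constant times $r_t$, while $G-E(t)\le Gr_t$. It follows from (3) that $G-E(t)$ decays geometrically, and then that $r_t$ does too. Since $e^{-2\tau_t}\le p(x^*,t)\le r_t$, we get $\tau_t\ge C_2t$ for large $t$, with $C_2>0$.

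Thus $\log(1+\tau_t)=\log t+O(1)$. The rule therefore favors $x^*$ throughout intervals $[t_1,t_2]$ with both $t_1$ and $t_2/t_1$ arbitrarily large. Within such an interval,

$$p(x^*,t)\ge(1-\eta_t)\frac{G^*}{G}\,p(x^*,t-1).$$

For large $t_1$, the factor exceeds a fixed constant greater than 1. Since $p(x^*,t_1)\ge e^{-2C_1t_1}$, we obtain $p(x^*,t_2)>1$ when $t_2/t_1$ is large. This is a contradiction. ■

## VI. Conclusion

For semialgebraic marginal-preserving rules under proportional selection, global convergence over all finite alphabets is possible exactly on acyclic structures. Acyclicity therefore cannot be removed from the convergence theorem for FDA by computing maximum entropy distributions exactly, or by any other rule in this class. With $K$ omitted degrees of freedom, the best worst-case guarantee in the class is $1/(K+1)$ of the optimum.

Several questions remain. Can the factor $1/2$ from Theorem 8 be lowered on a fixed cycle? Does every exp-definable rule fail on cyclic structures under ordinary proportional selection? How much is gained by preserving marginals larger than the subfunctions of $f$, if they still do not form an acyclic structure?
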